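\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}

\title{State-Dependent Noise Suffices: Plain SGD Learns\\ Single-Index Models at the Optimal Sample Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampling noise of stochastic gradient descent (SGD) is believed to help it leave poor minima and generalize. This noise depends on the state and on the training set, so theory often replaces it by injected isotropic noise. We show that no replacement is needed for Gaussian single-index models. For information exponent $k\ge3$ in dimension $d$, plain multi-pass SGD with iterate averaging recovers the hidden direction from $d^{k/2+\epsilon}$ samples in polynomial time, whereas online SGD needs about $d^{k-1}$. For odd $k$ the average is refined by one further pass, and for even $k$ we compare the averages at two learning rates. This proves, at the level of the sample exponent, the conjecture of Wei, Damian and Lee that SGD attains the rate of averaged Langevin dynamics. The main tool is an expansion of the long-run statistics of discrete SGD on a fixed training set. We also show that the noise covariance can itself reveal the hidden direction, in which case $d^{1+\epsilon}$ samples suffice.
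\end{abstract}

\section{Introduction}
Non-convex models are usually trained by SGD, and the noise from sampling the data is thought to affect which model is learned. Meng et al.\ \cite{meng} stressed that the covariance of this noise changes with the parameter. Using a diffusion model near one minimum, they argued that state dependence changes the stationary distribution, speeds up escape and improves generalization. Behind their work is a basic question. On a high-dimensional non-convex loss, can the noise that SGD actually has reduce the number of samples needed to learn?

Single-index models make this question precise. The label depends on a Gaussian input through one unknown direction, and the difficulty is measured by the information exponent $k$. Online SGD needs about $d^{k-1}$ samples \cite{bgj}. Explicit smoothing of the loss lowers this to $d^{k/2}$ \cite{smooth}. Wei, Damian and Lee \cite{wdl} obtained the same rate by averaging the trajectory of Langevin dynamics with strong injected noise. They conjectured that minibatch SGD achieves it with no added noise. The main obstacle they identified is state dependence: the noise covariance is built from the same samples as the signal, and it distorts the stationary distribution.

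In this work, we analyze the algorithm in their conjecture, which is spherical SGD with batch size one and sampling with replacement. We use no diffusion approximation.

First, we study its stationary behavior. To leading order, the covariance of the iterates is proportional to the covariance of the noise. The signal from the loss is polynomially smaller than this leading term, so we expand time averages along the trajectory to the accuracy needed to see it. The expansion accounts for the state dependence, the finite step and the reuse of samples.

Second, we study escape and recovery. We show that SGD quickly leaves every point that is uncorrelated with the target. We then show that its time averages reveal the target for learning rates in the window
\[
n^{-1/2}\ll\eta\ll d^{-k/4},
\]
where $n$ is the sample size. This window opens exactly when $n\gg d^{k/2}$.

The contributions are the following. (1) Plain SGD with averaging learns from $d^{k/2+\epsilon}$ samples for every $k\ge3$ (Theorem \ref{thm:main} and Corollary \ref{cor:main}). With a suitable loss, it matches the exponent of the statistical query and low-degree lower bounds for every single-index model of generative exponent at least three. (2) We give an expansion of the long-run statistics of multi-pass SGD (Theorem \ref{thm:exp}). We also give a condition under which its noise alone yields recovery from nearly linearly many samples (Theorem \ref{thm:cov}).

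\section{Background}
\textbf{Single-index model.} Let $\theta^*\in S^{d-1}$. A sample $\zeta=(x,y)$ has $x\sim\mathcal N(0,I_d)$, and $y$ depends on $x$ only through $z=\theta^*\cdot x$. The law of $(z,y)$ does not depend on $d$. Given $n$ independent samples, the training loss on the sphere is $L_n(\theta)=-\frac1n\sum_i y_i\sigma(\theta\cdot x_i)$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and put $\sigma_j=\E[\sigma(z)\mathsf h_j(z)]$ and $a_j=\E[y\,\mathsf h_j(z)]$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $\E|y|^q\le(Cq)^{Cq}$ for $q\ge1$. The function $\sigma$ is smooth, and each of its derivatives of order at least one is bounded.
\item[(A2)] For some $k\ge3$, we have $\sigma_1=\dots=\sigma_{k-1}=0$, $a_k\sigma_k>0$, and $a_j\sigma_j\ge0$ for $j>k$.
\end{itemize}
If $y=\sigma(z)$ plus independent centered noise, (A2) just says that $\sigma$ has information exponent $k$. With $m=\theta\cdot\theta^*$, the population loss is $-\Phi(m)$, where $\Phi(m)=\sum_ja_j\sigma_jm^j$.

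\textbf{SGD.} At the point $\theta$, write $\phi=y\sigma'(\theta\cdot x)$ and $x^\perp=(I-\theta\theta^T)x$. Each step draws $i$ uniformly from $\{1,\dots,n\}$, independently of the past, and sets
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\frac{\theta_t+\eta\,\phi_i\,x_i^\perp}{Z_i},\qquad Z_i=\sqrt{1+\eta^2\phi_i^2\|x_i^\perp\|^2}.
\end{equation}
We denote the transition operator by $P_n$. For a run of length $N$, put
\[
\Av f=\frac1N\sum_{t<N}f(\theta_t),\qquad \bar\theta=\Av\theta,\qquad M_\eta=d\,\Av(\theta\theta^T).
\]

\textbf{Notations and scaling.} The symbols $\lesssim$ and $\tO$ hide constants and fixed powers of $\log d$. A quantity is \emph{negligible} if it is $O(d^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Matrix norms are operator norms. We let $d\to\infty$ with
\begin{equation}\label{eq:regime}
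n\asymp d^\alpha,\qquad \eta\asymp d^{-\beta},\qquad \tfrac12<\beta<\tfrac12\min\{\alpha,k-1\},\qquad n^3\le N\le d^{C}.
\end{equation}
The initial point may depend on the data. We only require $|\theta_0\cdot\theta^*|\lesssim d^{-1/2}$, which holds w.o.p.\ for a uniform initial point. We use the parameters
\[
h=d^{-1/2},\qquad \delta=\eta\sqrt d,\qquad \nu=\sqrt{d/n},\qquad \rho=\frac\nu\delta=\frac1{\eta\sqrt n},\qquad \gamma=\frac{h^{k-1}}\delta .
\]
Here $\delta$ is the length of a step and $\gamma$ will be the size of the signal. By \eqref{eq:regime}, all five are polynomially small and $\gamma\le h$.

\subsection{Related Work}
State-dependent noise has been studied through stationary tails and escaping times \cite{meng,gsz,mori}, through large deviations in fixed dimension \cite{azizian}, and through added label noise in sparse recovery \cite{haochen}.

For single-index models with $k\le2$, online SGD already needs only $\tO(d)$ samples \cite{bgj}. For larger $k$, the rate $d^{k/2}$ is reached by smoothing \cite{smooth}, by partial traces \cite{gen} as in tensor PCA \cite{hopkins}, and by perturbing the weights \cite{chen}. Statistical query and low-degree algorithms need order $d^{k^*/2}$ samples \cite{gen}. Here the generative exponent $k^*$ is the least $j\ge1$ with $\E[\mathsf h_j(z)\mid y]\not\equiv0$.

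The closest work is \cite{wdl}. The idea that a time average can recover $\theta^*$ while every iterate stays near the equator is taken from there. So are the use of first or second moments according to the parity of $k$ and the final online pass, which goes back to \cite{bgj,smooth}. Das and Schramm \cite{das} study averaged annealed Langevin dynamics for tensor PCA. In both works the noise is injected.

Reusing data can also beat the information exponent \cite{dandi,lee}, and full-batch descent can improve on one-pass SGD \cite{kov}. Multi-pass SGD with $n$ proportional to $d$ is described in \cite{fan}. These works concern nearly linear sample sizes or modified training procedures, and they do not give the rate $d^{k/2}$ for \eqref{eq:sgd}.

Our proof uses perturbed test functions \cite{psv}. Expansions in the step size, and the comparison of two step sizes, are classical in fixed dimension \cite{talay,ddb}. The new step is to carry out such an expansion for statistics of the whole training set, in growing dimension, while preserving the Hermite cancellations that produce the exponent $k/2$.

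\section{Stationary Behavior of SGD}
We describe the noise in Section 3.1 and its leading effect on the iterates in Section 3.2. Section 3.3 gives the higher-order expansion.

\subsection{Noise Structure}
Let $C_n(\theta)=\frac1n\sum_i\phi_i^2x_i^\perp(x_i^\perp)^T$ be the second moment of the stochastic gradient. Define the positive constants $\lambda=\E[y^2]\,\E[\sigma'(z)^2]$ and $c_*=\E[y^2z^2]/\E[y^2]$.

\begin{proposition}\label{prop:noise}
W.o.p., uniformly over the sphere,
\[
\|\nabla L_n(\theta)\|\lesssim|m|^{k-1}+\nu,\qquad
\big\|C_n(\theta)-\lambda\big(I-\theta\theta^T+(c_*-1)\theta^*\theta^{*T}\big)\big\|\lesssim|m|+\nu,
\]
where $\nabla$ is the spherical gradient.
\end{proposition}
The proof is in Appendix 6.1. The state-dependent error $\nu$ tends to zero, but it can be far larger than the signal $\gamma$. It therefore cannot simply be discarded.

\subsection{Stationary Covariance}
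\begin{theorem}\label{thm:cov}
W.o.p., $\|M_\eta-I-(c_*-1)\theta^*\theta^{*T}\|\lesssim h+\delta+\rho$.
\end{theorem}
The proof, in Appendix 6.2, is a fluctuation--dissipation identity in the sense of \cite{yaida}. By a \emph{leading eigenvector} we mean one whose eigenvalue is largest in absolute value. If $c_*\ne1$, the leading eigenvector of $M_\eta-I$ recovers $\pm\theta^*$ for every $\alpha>1$, however large $k$ is. For example, $y=\mathsf h_k(z)$ has $c_*=2k+1$. In this case the noise of SGD carries out a spectral method on the squared labels, of the kind studied in \cite{mm}. When $c_*=1$, which is always so if $k^*\ge3$, we must go to higher order.

\subsection{Higher-Order Expansion}
Fix a unit vector $v\perp\theta^*$. For samples $\zeta_1,\dots,\zeta_p$, put $\xi_*=\sqrt d\,\theta^*$, $\xi_v=\sqrt d\,v$ and $\xi_l=x_l$. For $a,b\in\{*,v,1,\dots,p\}$, define
\[
X_a=\theta\cdot\xi_a,\qquad \omega_{ab}=h\,(\xi_a\cdot\xi_b-d\,1_{a=b}).
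\]
We also write $s=X_*$, $w=X_v$ and $u_l=X_l$. The variables $y_l$ and $\omega_{ab}$ do not involve $\theta$, and we call them \emph{static}.

\begin{definition}
A kernel with $p$ slots is a polynomial in the static variables whose coefficients are smooth functions of $X$, with all derivatives of at most polynomial growth. As a function of these variables it does not depend on $d,n,\eta$. The set of such kernels is $\cK_p$. Let $\mu$ be the law of a sample and $\mu_n$ the empirical measure. For a function $F$ of $p$ samples, put
\[
U_p[F]=\int F(\zeta_1,\dots,\zeta_p)\,1\{\zeta_1,\dots,\zeta_p\text{ distinct}\}\prod_{l=1}^p(\mu_n-\mu)(d\zeta_l),\qquad U_0[F]=F.
\]
\end{definition}

Fix an orthonormal basis $(e_a)$ of $(\theta^*)^\perp$. Let $\cV$ consist of the $e_a$ and the $(e_a+e_b)/\sqrt2$ with $a\ne b$. The size of the statistical error in one direction will be
\[
\tau=\frac{h^{\lfloor k/2\rfloor}}{\delta\sqrt n}.
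\]

\begin{theorem}\label{thm:exp}
Suppose $\beta>k/4$, and let $f(s,w)\in\cK_0$ have at most quadratic growth. There is a finite list of terms $(W,p,Q)$ such that, w.o.p., for all $v\in\cV$,
\begin{equation}\label{eq:exp}
\Av f=\sum W\,U_p[Q]+\tO(\tau h)+E_f(v).
\end{equation}
Each $W$ is a monomial $\delta^ah^jn^{-c}$ with integer exponents, and each $Q$ is a polynomial in the static variables of $p$ samples. The list does not depend on $d$, and it depends on $n,\eta$ only through $\alpha,\beta$.

For $k\ge4$ we have $E_f=0$. For $k=3$ we have $|E_f(v)|\lesssim\delta^{-3}/n$, and $E_w$ extends to a linear form on $(\theta^*)^\perp$ of norm $\lesssim\delta^{-3}/(n\nu)$.
\end{theorem}

The terms with $p=0$ are deterministic, and we call their sum $S_f$. A term with $p\ge1$ is a fluctuation, and we call $Wn^{-p/2}$ its \emph{size}.

\begin{proposition}\label{prop:size}
Suppose $\beta>k/4$. Let $f\in\{s,w\}$ if $k$ is odd, and $f\in\{s^2,sw,w^2\}$ if $k$ is even.
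\begin{enumerate}
\item[(1)] Every nonzero term with $p\ge1$ has size $\lesssim\tau$, except for one term with $W=1$ and $p=1$ when $k$ is even. If $k$ is even and $p\ge2$, the size is $\lesssim\tau h$.
\item[(2)] The monomial $\gamma$ has a nonzero total coefficient in $S_s$ if $k$ is odd, and in $S_{s^2}-S_{w^2}$ if $k$ is even.
\item[(3)] The degree of each monomial of $Q$ in $(\omega_{v1},\dots,\omega_{vp})$ is at most the degree of $f$ in $w$, and has the same parity. In particular $S_w=S_{sw}=0$.
\end{enumerate}
\end{proposition}
The proofs are in Appendices 6.3 and 6.4. The exceptional term in (1) is the sampling error of the noise covariance, which is the distortion anticipated in \cite{wdl}. It does not depend on the learning rate, while the signal $\gamma$ is proportional to $1/\eta$. Changing the learning rate therefore separates them.

\section{Escaping Efficiency and Sample Complexity}
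We first give the escaping time. Put $t_0=\lceil\delta^{-2}\log^2d\rceil$.

\begin{lemma}\label{lem:escape}
W.o.p., $|\theta_t\cdot\theta^*|\lesssim h$ for all $t\le N$. For any unit vector $e$ determined by the data and $\theta_0$, w.o.p.\ $|\theta_t\cdot e|\lesssim h+\delta$ for all $t_0\le t\le N$.
\end{lemma}
Take $e=\theta_0$. If SGD starts at a local minimum of $L_n$ near the equator, then it is almost orthogonal to that minimum after $t_0$ steps. The lemma also shows that no single iterate finds $\theta^*$. Our main theorem shows that the averages do. Angles are measured between lines.

\begin{theorem}\label{thm:main}
Suppose $k/4<\beta<\frac12\min\{\alpha,k-1\}$, and that $1,\alpha,\beta$ are linearly independent over $\mathbb Q$. The following hold w.o.p.
\begin{enumerate}
\item[(1)] If $k$ is odd, then
\[
\tan\angle(\bar\theta,\theta^*)\lesssim\frac{d^{(k+1)/4}}{\sqrt n}\quad(k\ge5),\qquad\quad
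\tan\angle(\bar\theta,\theta^*)\lesssim\frac1{\eta^2\sqrt{nd}}\quad(k=3).
\]
\item[(2)] If $k$ is even, run $N$ steps at rate $\eta$ and then $N$ steps at rate $\eta/2$ on the same data. The leading eigenvector $\hat\theta$ of $M_{\eta/2}-M_\eta$ satisfies
\[
\sin\angle(\hat\theta,\theta^*)\lesssim\frac{d^{k/4}}{\sqrt n}.
\]
For the leading eigenvector of $M_\eta-I$, the same bound holds with $\eta\,d^{(k+1)/2}/\sqrt n$ added.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\epsilon>0$. In polynomial time and with probability $1-o(1)$, one obtains a unit vector $\hat\theta$ with $|\hat\theta\cdot\theta^*|=1-o(1)$ in each of the following ways.
\begin{enumerate}
\item[(1)] From at most $d^{\lceil k/2\rceil+\epsilon}$ samples, by the averages of Theorem \ref{thm:main} alone.
\item[(2)] From at most $d^{k/2+\epsilon}$ samples, if for odd $k$ the average is refined by online SGD started from $\pm\bar\theta/\|\bar\theta\|$.
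\item[(3)] From at most $d^{k^*/2+\epsilon}$ samples, for an arbitrary single-index model with finite generative exponent $k^*\ge3$. Here (A1) and (A2) are not assumed, and the procedure in (2) is run on a loss $-T(y)\sigma(\theta\cdot x)$ chosen from the law of $(z,y)$.
\end{enumerate}
\end{corollary}
The proofs are in Appendix 6.5. Table \ref{tab} places the result among earlier ones.

\begin{table}[t]
\centering
\caption{Sample complexity for information exponent $k\ge3$, up to logarithmic factors. The last two rows include a final online pass when $k$ is odd.}\label{tab}
\begin{tabular}{llll}
\toprule
Dynamic & Loss & Noise & Samples\\
\midrule
Online SGD \cite{bgj} & original & sampling & $d^{k-1}$\\
Online SGD \cite{smooth} & smoothed & sampling & $d^{k/2}$\\
Averaged Langevin \cite{wdl} & original & injected, isotropic & $d^{k/2}$\\
Averaged multi-pass SGD (this work) & original & sampling & $d^{k/2+\epsilon}$\\
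\bottomrule
\end{tabular}
\end{table}

\textbf{Comparison with the conjecture:} The update \eqref{eq:sgd} is the one proposed in \cite{wdl}, and for odd $k$ the estimator is theirs up to sign. Our statement differs from their Langevin theorem in three ways. (1) We lose a factor $d^\epsilon$. (2) We assume bounds on all derivatives of $\sigma$ of positive order, where they use two. (3) For even $k$ they use a single second-moment matrix. With a single matrix, Theorem \ref{thm:main} only reaches $d^{(k+1)/2+\epsilon}$ samples, and we use two learning rates to reach $d^{k/2+\epsilon}$.

\textbf{Remark:} The independence condition holds for almost every $(\alpha,\beta)$. Higher powers of $y$ contribute to $S_f$ through the noise and through repeated samples. The condition prevents these contributions from cancelling the signal. They may exceed it and have either sign, which is why we use leading eigenvectors and both signs of $\bar\theta$.

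\section{Conclusion}
The sampling noise of SGD can replace both explicit smoothing and injected noise in learning single-index models. At suitable learning rates, its state dependence leaves only one large fluctuation in the averaged iterates, and halving the learning rate isolates the signal from it. We do not know whether a single second-moment matrix reaches the exponent $k/2$ for even $k$. Other open problems are to remove the factor $d^\epsilon$ and to treat non-smooth activations and multi-index models.

\section{Appendix}
Fix a large power $L_0$ of $\log d$. Call a tuple of distinct samples \emph{typical} if all its static variables are at most $L_0$ in absolute value, for all $v\in\cV$. W.o.p., every tuple of distinct training samples is typical and $\|\frac1n\sum_ix_ix_i^T\|\le2$. We work on this event. It gives
\begin{equation}\label{eq:basic}
|\phi_i|\lesssim1,\qquad 0\le Z_i-1\lesssim\delta^2,\qquad \Big\|\frac1n\sum_ic_ix_i\Big\|\le2\max_i|c_i|\quad\text{for all }c\in\mathbb R^n.
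\end{equation}

\subsection{Noise Structure and Escaping Time}
\textit{Proof of Proposition \ref{prop:noise}:} Truncating $y$ at $L_0$ changes the means below negligibly. For unit vectors $\theta,e$, the variables $\phi\,e\cdot x^\perp$ and $\phi^2(e\cdot x^\perp)^2$ then have sub-exponential norm $\lesssim1$. Their empirical and population means are Lipschitz in $(\theta,e)$, with constants polynomial in $d$. Bernstein's inequality and a net of cardinality $e^{O(d\log d)}$ show that the two means differ by $\tO(\nu)$, uniformly in $(\theta,e)$.

The population gradient is given by
\begin{equation}\label{eq:pop}
\E[\phi x^\perp]=\Phi'(m)(\theta^*-m\theta),\qquad \Phi'(m)=ka_k\sigma_km^{k-1}+O(|m|^k).
\end{equation}
If $m=0$, then $\theta\cdot x$, the pair $(z,y)$ and the remaining coordinates of $x$ are independent. Hence $\E[\phi^2x^\perp(x^\perp)^T]=\lambda(I-\theta\theta^T+(c_*-1)\theta^*\theta^{*T})$. Both sides are Lipschitz in $\theta$ with constants independent of $d$, so in general they differ by $O(|m|)$. $\Box$

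\medskip
\textit{Proof of Lemma \ref{lem:escape}:} Condition on the data and on $\theta_0$. Choose $c_1>0$ with $c_1(k-1)\le\frac12$ and $\delta d^{c_1}\le1$. Stop the chain when $|m|$ first exceeds $hd^{c_1}$. Let $i=i_t$ be the index drawn at time $t$. For $q_t=e\cdot\theta_t$ we have
\[
q_{t+1}=(1-A_t)q_t+\eta\,e\cdot b_t+\Delta_t,\qquad A_t=1-Z_i^{-1},\qquad b_t=\frac1n\sum_j\frac{\phi_jx_j^\perp}{Z_j},
\]
where $\Delta_t=\eta\,e\cdot(\phi_ix_i^\perp/Z_i-b_t)$ is a martingale difference. Before stopping, Proposition \ref{prop:noise} and \eqref{eq:basic} give
\[
0\le A_t\lesssim\delta^2,\qquad \E_tA_t\ge\lambda\delta^2/3,\qquad \|b_t\|\lesssim|m|^{k-1}+\nu+\delta^2\lesssim\delta,\qquad \E_t\Delta_t^2\lesssim\eta^2.
\]
By Azuma's inequality, w.o.p.\ the product of $1-A_t$ over any $t_0$ consecutive steps before stopping is at most $e^{-c\log^2d}$.

Let $Y_0=0$ and $Y_{t+1}=(1-\delta^2)Y_t+\Delta_t$. Then
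\[
q_{t+1}-Y_{t+1}=(1-A_t)(q_t-Y_t)+(\delta^2-A_t)Y_t+\eta\,e\cdot b_t .
\]
Iterate over the last $t_0$ steps and use $t_0\eta\delta\lesssim h$. Up to and including the stopping time,
\begin{equation}\label{eq:qY}
|q_t|\lesssim1_{t<t_0}|q_0|+h+\max_{(t-t_0)_+\le t'\le t}|Y_{t'}|.
\end{equation}
For fixed $t$, the variable $Y_t$ is a sum of martingale differences with total conditional variance $\lesssim\eta^2/\delta^2=h^2$. If all $|\Delta_{t'}|\lesssim B$, Freedman's inequality gives $\max_t|Y_t|\lesssim h+B$ w.o.p. Moreover,
\begin{equation}\label{eq:incr}
\eta|\phi_j\,e\cdot x_j^\perp|\lesssim\eta|e\cdot x_j|+\delta|q_t|.
\end{equation}
For $e=\theta^*$ we can thus take $B=h$. Then \eqref{eq:qY} gives $|m|\lesssim h$, so w.o.p.\ the chain is not stopped by time $N$. For general $e$ we take $B=\delta$. $\Box$

\begin{lemma}\label{lem:good}
Suppose $\beta>k/4$. There is a power $L\ge L_0$ of $\log d$ such that w.o.p.\ every $\theta_t$ with $2t_0\le t\le N$ is \emph{good}, in the following sense. We have $|s|,|w|\le L$ for all $v\in\cV$. The set $I(\theta)=\{i:|\theta\cdot x_i|>L\}$ is empty if $k\ge4$, and has at most $2t_0$ elements if $k=3$.
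\end{lemma}
\textit{Proof:} If $k\ge4$, then $\delta\le h$. Apply Lemma \ref{lem:escape} to each $e\in\cV$ and each $e=x_i/\|x_i\|$.

If $k=3$, then $\delta^2\le h\le\delta$. Take $e=x_i/\|x_i\|$ and restart the preceding argument at time $t_0$. By Lemma \ref{lem:escape} and a further stopping, we may assume $|q_t|\lesssim\delta$ from then on. Split $\Delta_t$ into the centered contribution of the indices $j\ne i$ and that of the index $i$. By \eqref{eq:incr}, the first is $\lesssim\eta+\delta^2\lesssim h$, so it contributes $\tO(h)$ to $Y_t$. The second has the form $(1_{i_t=i}-1/n)\tO(\delta)$. It contributes $\tO(1/(\delta n))\lesssim h$ unless $i$ was drawn in the last $t_0$ steps. By \eqref{eq:qY}, $|\theta_t\cdot x_i|\lesssim1$ unless $i$ was drawn in the last $2t_0$ steps. For $e\in\cV$ the argument is the same, with no exceptional index. $\Box$

\subsection{Stationary Covariance}
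\textit{Proof of Theorem \ref{thm:cov}:} Let $e$ be any unit vector and $q=e\cdot\theta$. By \eqref{eq:sgd},
\[
\eta^{-2}(P_n-I)q^2=\frac1n\sum_iZ_i^{-2}\Big(\phi_i^2(e\cdot x_i^\perp)^2-q^2\phi_i^2\|x_i^\perp\|^2+\frac{2q}\eta\,\phi_i\,e\cdot x_i^\perp\Big).
\]
Suppose $|m|\lesssim h$. By Proposition \ref{prop:noise} and \eqref{eq:basic}, the last term contributes at most $\sqrt d\,|q|\,\tO(h^{k-1}+\nu+\delta^2)/\delta$. The first two terms are $e^TC_ne$ and $-q^2\operatorname{Tr}C_n$, up to factors $1+\tO(\delta^2)$. Hence, uniformly in $e$,
\[
\eta^{-2}(P_n-I)q^2=\lambda\big(1+(c_*-1)(e\cdot\theta^*)^2-dq^2\big)+\tO(h+\delta+\rho)(1+dq^2).
\]
By Lemma \ref{lem:escape}, this holds along the whole run. The time average of the left side is a quadratic form in $e$, and equals a telescoping sum plus a martingale. Azuma's inequality and a $\frac14$-net bound its norm by $\tO(\eta^{-2}\sqrt{d/N})\lesssim\rho$. So
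\[
\|M_\eta-I-(c_*-1)\theta^*\theta^{*T}\|\lesssim(h+\delta+\rho)(1+\|M_\eta\|).
\]
This gives first $\|M_\eta\|=O(1)$ and then the claim. $\Box$

\subsection{Proof of the Expansion}
From now on $\beta>k/4$, so that $n\ge d^{k/2}$. We use the following case of \cite[Theorem 8.1]{major}. If $\mu$ is non-atomic and $|F|\le1$, then
\begin{equation}\label{eq:major}
\mathbb P\big(|U_p[F]|>(a/n)^{p/2}\big)\le C_pe^{-c_pa}\qquad(0<a\le n).
\end{equation}
To \emph{freeze} a slot means to set it equal to a training sample and to exclude that sample from the other slots.

\begin{lemma}\label{lem:unif}
Let $F$ be a function of $p+q$ samples, indexed by $(\theta,v)$ in a deterministic subset of $S^{d-1}\times S^{d-1}$. Suppose that $F$ and its Lipschitz constant in $(\theta,v)$ are bounded by a fixed polynomial in $d$ and the norms of the samples. Suppose also that $|F|\lesssim1$ on typical tuples. Then w.o.p.\ $|U_p[F]|\lesssim\nu^p$, uniformly over $(\theta,v)$ and over all ways to freeze $q$ slots at distinct samples. For a single $(\theta,v)$, the bound is $n^{-p/2}$.
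\end{lemma}
\textit{Proof:} Fill some slots with distinct training samples and draw the others from $\mu$. The tuple is then atypical with negligible probability. So we may multiply $F$ by the indicator of typical tuples, at a negligible cost.

Condition on the frozen samples. The measure in each remaining slot is $(1-\frac qn)(\mu_{n-q}-\mu)-\frac qn\mu$, where $\mu_{n-q}$ is the empirical measure of the other samples. Expand the product and apply \eqref{eq:major} to each term. For a single index take $a=\log^2d$. For the uniform bound take $a=d\log^2d$ and a net of cardinality $e^{O(d\log d)}$. A union bound covers the frozen samples. $\Box$

\medskip
\textbf{One step in the variables $X$.} Let $G\in\cK_p$, and take a step with a further sample $\zeta_0$. With $\phi=y_0\sigma'(u_0)$, the variables become
\begin{equation}\label{eq:step}
X_a'=\frac{(1-\delta h\phi u_0)X_a+\delta\phi\,\omega_{0a}}Z,\qquad Z^2=1+\delta^2\phi^2(1+h\omega_{00}-h^2u_0^2).
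\end{equation}
This is a dilation and a translation. Let $\cE=\sum_aX_a\partial_a$, where sums over $a$ exclude $0$. Taylor expansion in $(\delta,h)$ gives
\begin{equation}\label{eq:taylor}
G(X')-G(X)\sim\sum_{r\ge1,\ j\ge0}\delta^rh^jD_{r,j}G,\qquad D_{r,j}G\in\cK_{p+1}.
\end{equation}
Here $\sim$ means that a sufficiently long partial sum has error $O(d^{-A})$, for any prescribed $A$, when all the variables are $\tO(1)$.

Each $D_{r,j}$ is a combination of products of $\cE$ and the operators $\omega_{0a}\partial_a$, with coefficients depending only on $u_0,y_0,\omega_{00}$. The logarithm of the dilation factor is a series whose monomials are divisible by $\delta h$ or $\delta^2$. Therefore
\begin{equation}\label{eq:count}
\text{each $\omega_{0a}\partial_a$ comes with a factor $\delta$, and each $\cE$ with a factor $\delta h$ or $\delta^2$.}
\end{equation}
We have $D_{1,j}=0$ for $j\ge2$, and
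\[
D_{1,0}=\phi\sum_a\omega_{0a}\partial_a,\qquad D_{1,1}=-\phi u_0\cE,\qquad
D_{2,0}=\frac{\phi^2}2\Big(\sum_{a,b}\omega_{0a}\omega_{0b}\partial_a\partial_b-\cE\Big).
\]

If the step instead reuses the sample in slot $l$, then \eqref{eq:step} holds with the index $0$ replaced by $l$, except that $X_l'$ has an extra term $\kappa\phi/Z$. Here $\kappa=\eta d=\delta/h$. For $k\ge4$, $\kappa$ is polynomially small. We then expand in monomials $\delta^r\kappa^{r'}h^j$ with $r+r'\ge1$, and the coefficients lie in $\cK_p$.

\begin{lemma}\label{lem:int}
Let $H$ be a kernel with slots $0,1,\dots,p$, and let $\E_0$ denote integration over $\zeta_0\sim\mu$. Then $\E_0H\sim\sum_{j\ge0}h^jH_j$ with $H_j\in\cK_p$. The term $H_0$ is computed by treating $u_0$, $\omega_{00}/\sqrt2$ and $\omega_{0a}$ $(a\ne *,0)$ as independent standard normals, independent of $(\omega_{0*},y_0)=(z,y)$.
\end{lemma}
\textit{Proof:} Write $x_0=z\theta^*+x'$, where $x'$ is standard Gaussian on $(\theta^*)^\perp$ and independent of $(z,y)$. For $a,b\notin\{*,0\}$, put $\nabla_a=h\,\xi_a\cdot\nabla_{x'}$. Gaussian integration by parts gives $\E_0[\omega_{0a}F]=\E_0[hz\omega_{*a}F+\nabla_aF]$, where
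\begin{equation}\label{eq:ibp}
\begin{gathered}
\nabla_a\omega_{0b}=1_{a=b}+h\omega_{ab}-h^2\omega_{*a}\omega_{*b},\qquad
\nabla_au_0=hX_a-h^2s\,\omega_{*a},\\
\nabla_a\omega_{00}=2h\omega_{0a}-2h^2z\,\omega_{*a}.
\end{gathered}
\end{equation}
Each use of this identity lowers the total degree in $\omega_{00}$ and the $\omega_{0a}$. So we can remove all factors $\omega_{0a}$. We then remove the factors $\omega_{00}$ using $\E_0[\omega_{00}F]=h\E_0[(z^2-1)F+x'\cdot\nabla_{x'}F]$ and
\[
h\,x'\cdot\nabla_{x'}\omega_{00}=2+2h\omega_{00}-2h^2z^2,\qquad x'\cdot\nabla_{x'}u_0=u_0-hsz.
\]
What remains depends on $\zeta_0$ only through $y$, $z$ and $u_0=mz+\sqrt{1-m^2}\,g$, with $g$ an independent standard normal. Taylor expansion in $m=hs$ gives the series. Setting $h=0$ in these rules gives $H_0$. $\Box$

\medskip
\textbf{The leading operator.} Apply Lemma \ref{lem:int} to the terms of \eqref{eq:taylor} with $r\ge2$. For $r=1$, use instead the exact consequence of \eqref{eq:pop},
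\begin{equation}\label{eq:drift}
\E_0(D_{1,0}+hD_{1,1})G=\Phi'(hs)\Big(\partial_s+h\sum_{l=1}^p\omega_{*l}\partial_l-h^2s\,\cE\Big)G,
\end{equation}
whose expansion starts at $h^{k-1}$. The coefficient of $\delta^2h^0$ in $\E_0[G(X')-G(X)]$ is $\cA G$, where
\[
\cA=\frac\lambda2\Big(c_*\partial_s^2+\sum_{a\ne*}\partial_a^2-\cE\Big).
\]
This is an Ornstein--Uhlenbeck operator in $p+2$ variables. Let $\langle H\rangle$ be the average of $H$ over independent $s\sim\mathcal N(0,c_*)$ and $X_a\sim\mathcal N(0,1)$, $a\ne*$. It is a polynomial in the static variables. Put $\cR H=\int_0^\infty(e^{t\cA}H-\langle H\rangle)\,dt$. By Mehler's formula, $\cR$ maps $\cK_p$ to itself, and $H=\langle H\rangle-\cA\cR H$.

\medskip
\textbf{Moves.} Given $H\in\cK_p$, let $G=\cR H$. A \emph{move} replaces $H$ by one of the following kernels, with the stated weight. All the series are cut at a finite order chosen below.
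\begin{itemize}
\item \emph{Opening} $\mathsf O_{r,j}$: the kernel $D_{r,j}G\in\cK_{p+1}$, with weight $\delta^{r-2}h^j$.
\item \emph{Averaging} $\mathsf A_{r,j}$, $(r,j)\ne(2,0)$: the coefficient of $\delta^rh^j$ in $\E_0[G(X')-G(X)]$, with weight $\delta^{r-2}h^j$. If $r=1$, then $j\ge k-1$.
\item \emph{Reusing} slot $l$ (only for $k\ge4$): the coefficient of $\delta^r\kappa^{r'}h^j$ in the increment of $G$ under a step with $\zeta_l$, with weight $\delta^{r-2}\kappa^{r'}h^j/n$.
\item \emph{Closing} slot $l$ (only for $k\ge4$): the same, after integrating out $\zeta_l$ by Lemma \ref{lem:int}. Here $j$ is the total power of $h$, and the kernel lies in $\cK_{p-1}$.
\end{itemize}
Since $\delta=\kappa h$, $\kappa\le1$ and $r+r'\ge1$, the last two weights are at most
\begin{equation}\label{eq:reuse}
\kappa h^{r+j}/(\delta^2n)=\rho\,n^{-1/2}h^{r+j}.
\end{equation}
A \emph{history} is a sequence of moves starting from $f$. It ends in a kernel $H\in\cK_p$, and its weight $W$ is the product of the weights of its moves. An averaging move multiplies $W\nu^p$ by at most $\max\{\delta,h\}$. Any other move multiplies it by at most $\rho$. Hence, for some $c_2>0$ depending only on $\alpha,\beta$, a history of length $J$ satisfies
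\begin{equation}\label{eq:contract}
W\nu^p\le d^{-c_2J},\qquad\text{and}\qquad W\nu^{p-1}\le\delta^{-1}\ \text{ if }p\ge1.
\end{equation}

\medskip
\textit{Proof of Theorem \ref{thm:exp}:} We average only over $2t_0\le t<N$. This changes $\Av f$ by $O(dt_0/N)$, and by Lemma \ref{lem:good} all these iterates are good.

\emph{Step 1: an exact identity.} Let $\chi$ be a smooth cutoff with bounded derivatives, equal to one on $[-3L,3L]$ and zero outside $[-4L,4L]$. Write $H^\chi=H\prod_l\chi(u_l)$, with the product over the slots of $H$. Fix $H\in\cK_p$ and $G=\cR H$. Let $K(\zeta_0,\dots,\zeta_p)$ be the increment of $G^\chi$ under a step with $\zeta_0$, and let $K_l$ be its value at $\zeta_0=\zeta_l$. Then
\begin{equation}\label{eq:product}
(P_n-I)U_p[G^\chi]=U_{p+1}[K]+U_p[\E_0K]+\frac1n\sum_{l=1}^p\big(U_p[K_l]+U_{p-1}[\E_lK_l]\big).
\end{equation}
Indeed, the left side integrates $K$ against $\mu_n(d\zeta_0)$. Off the diagonals $\zeta_0=\zeta_l$, write $\mu_n=(\mu_n-\mu)+\mu$. On such a diagonal, the measure $\mu_n\otimes(\mu_n-\mu)$ restricts to $\mu_n/n$, which we split in the same way.

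\emph{Step 2: one round of the expansion.} Divide \eqref{eq:product} by $\delta^2$, insert the expansions, and use $H=\langle H\rangle-\cA G$. This gives
\begin{equation}\label{eq:round}
U_p[H^\chi]=U_p[\langle H\rangle]+\sum_{\text{moves }H\to H'}\text{weight}\cdot U_{p'}[H'^\chi]-\delta^{-2}(P_n-I)U_p[G^\chi]+\mathrm{Err}_H,
\end{equation}
which defines $\mathrm{Err}_H$. Let $\theta$ be good. On typical tuples with all $|u_l|\le2L$, every step that we expanded changes $X$ by $o(1)$. The cutoffs equal one there, so the expansions have error $O(d^{-A})$. Inside $\E_0$ and $\E_l$, the other values of the integrated sample contribute negligibly.

If $k\ge4$, then $I(\theta)$ is empty. The remaining tuples of distinct samples then have negligible mass under every product of copies of $\mu_n$ and $\mu$. All integrands are polynomially bounded. Thus $\mathrm{Err}_H=O(d^{-A})$ for $k\ge4$.

\emph{Step 3: iteration.} By Lemma \ref{lem:unif}, $|U_p[G^\chi]|\lesssim\nu^p$ wherever $|s|,|w|\le2L$. This covers the good points and all their one-step successors. Telescoping and Azuma's inequality give $|\Av(P_n-I)U_p[G^\chi]|\lesssim\nu^pN^{-1/2}$ w.o.p.

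Choose $J$ with $d^{-c_2J}\le\tau h$. Then choose $A$ with $\delta^{-J}d^{-A}\le\tau h$, and cut the series accordingly. Apply \eqref{eq:round} $J$ times, starting from $f$, and average over time. Each history of length less than $J$ gives a term $(W,p,\langle H\rangle)$ of \eqref{eq:exp}. The histories of length $J$ contribute $\tO(\tau h)$, by Lemma \ref{lem:unif} and \eqref{eq:contract}. So do the errors $O(d^{-A})$, because $W\le\delta^{-J}$. The martingale terms and the discarded iterates contribute
\[
\tO(\delta^{-2}n^{-3/2})=\tO\Big(\frac1{\delta\sqrt n}\cdot\rho h\cdot n^{-1/2}\Big)\lesssim\tau h,
\]
since $n^{-1/2}\le h^{k/2}$. This proves the theorem for $k\ge4$.

\emph{Step 4: the error for $k=3$.} Put $E_f=\sum W\Av\mathrm{Err}_H$, summed over histories of length less than $J$. By \eqref{eq:product} and \eqref{eq:round},
\[
\mathrm{Err}_H=U_{p+1}[F_1]+U_p[F_2]+\frac1{\delta^2n^2}\sum_{l=1}^p\sum_{i=1}^nU_{p-1}[K_l\text{ with slot $l$ frozen at sample }i].
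\]
Here $F_1$ is $\delta^{-2}K$ minus the weighted and cut-off opening kernels. Likewise, $F_2$ is $\delta^{-2}\E_0K-(\cA G)^\chi+\langle H\rangle^\chi-\langle H\rangle$ minus the weighted and cut-off averaging kernels.

On typical tuples with $|s|,|w|\le L$, and for all values of the $u_l$,
\begin{equation}\label{eq:F}
|F_1|\lesssim\delta^{-1},\qquad|F_2|\lesssim1,\qquad|K_l|\lesssim1.
\end{equation}
To see this, note that $G^\chi$ vanishes unless all $|u_l|\le4L$, and that it and its derivatives are $\tO(1)$ for $|s|,|w|\le2L$. Since $|hu_0|\le2$, equation \eqref{eq:step} gives $|X_a'-X_a|\lesssim\delta(1+|X_a|)$. This bounds $F_1$ and $K_l$. For $F_2$, expand to second order and use that the mean increment is $\tO(\delta h^{k-1}+\delta^2)=\tO(\delta^2)$, by \eqref{eq:drift}.

Let $\psi$ be a Lipschitz cutoff, equal to one on $[-L,L]$ and zero outside $[-2L,2L]$. Multiply $F_1$ and $F_2$ by
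\[
1=\prod_l\psi(u_l)+\sum_l(1-\psi(u_l))\prod_{j<l}\psi(u_j).
\]
The first product contributes $O(d^{-A})$ by Step 2. In the $l$th summand, the part of slot $l$ integrated against $\mu$ is negligible. Its empirical part is a sum over $I(\theta)$ with weights $1/n$. Freeze that slot and apply Lemma \ref{lem:unif} to the others. Together with the bound on $K_l$, this gives
\[
|\mathrm{Err}_H|\lesssim\frac{t_0}n\big(\delta^{-1}\nu^p+1_{p\ge1}\nu^{p-1}\big)+d^{-A}.
\]
By \eqref{eq:contract}, $|E_f|\lesssim\delta^{-3}/n$ once $A$ is large enough.

\emph{Step 5: the norm of $E_w$.} Consider the total degree in $w$ and the $\omega_{vl}$. The operators $\omega_{0a}\partial_a$ and $\cE$ preserve it. The rules \eqref{eq:ibp}, the operator $\cR$ and the average $\langle\cdot\rangle$ preserve it or lower it by an even number. So for $f=w$ all kernels are linear in these variables. The cutoffs do not involve $v$, so $\mathrm{Err}_H$ is linear in $v$.

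Let $v\perp\theta^*$ be any unit vector. By linearity, the $O(d^{-A})$ errors grow by at most $\sqrt d$, which we absorb by increasing $A$. The bounds \eqref{eq:F} hold with the extra factor $\Lambda=1+|w|+\sum_l|v\cdot x_l|$. Write each of the three functions as $F=\Lambda\cdot(F/\Lambda)$. Lemma \ref{lem:unif} applies to $F/\Lambda$ uniformly in $(\theta,v)$. We repeat Step 4 for each summand of $\Lambda$.
\begin{itemize}
\item The summand $1+|w|$ has time average $O(1)$, uniformly in $v$, by Theorem \ref{thm:cov}.
\item Suppose the summand is $|v\cdot x_l|$ and slot $l$ is not frozen. Integrate its $\mu$ part directly and freeze its empirical part. Since $\int|v\cdot x|\,d(\mu+\mu_n)\le3$, we lose only one factor $\nu$.
\item Suppose slot $l$ is already frozen. In the sum over all $i$, nothing is lost. In the sum over $I(\theta)$, the Gram matrix of these samples has norm $\lesssim d+t_0\sqrt d\lesssim t_0\sqrt d$, since they are typical and $t_0\ge\sqrt d$. Hence $\sum_{i\in I(\theta)}|v\cdot x_i|\lesssim t_0d^{1/4}\le t_0/\nu$.
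\end{itemize}
In every case the bound of Step 4 grows by at most $\tO(1/\nu)$. $\Box$

\subsection{Sizes of the Terms}
\textit{Proof of Proposition \ref{prop:size}:} Part (3) is the degree count at the start of Step 5, which applies to all moves and all $k$.

\emph{Part (2).} Consider a history that ends with $p=0$ and has weight $\gamma=\delta^{-1}h^{k-1}$. Its weight has no factor $1/n$, so it has no reusing or closing moves, and hence no openings. The negative power of $\delta$ requires a move $\mathsf A_{1,j}$, and $j\ge k-1$. So there is exactly one such move and $j=k-1$. Any further move would add a positive power of $\delta$ or $h$. The history is therefore the single move $\mathsf A_{1,k-1}$.

By \eqref{eq:drift}, its coefficient is $ka_k\sigma_k\langle s^{k-1}\partial_s\cR f\rangle$. We have $\cR s=2s/\lambda$, $\cR s^2=(s^2-c_*)/\lambda$ and $\partial_s\cR w^2=0$. The coefficient is thus a positive multiple of $\langle s^{k-1}\rangle$ for odd $k$, and of $\langle s^k\rangle$ for even $k$. Both are positive.

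\emph{Part (1), $k\ge4$.} Here $\delta\le h$ and $n^{-1/2}\le h^2$. The \emph{cost} of a move is the factor by which it multiplies $Wn^{-p/2}$. By the definitions and \eqref{eq:reuse}, the costs are bounded as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\mathsf O_{1,j}$ & $\mathsf O_{r,j}$, $r\ge2$ & $\mathsf A_{1,j}$ & $\mathsf A_{r,j}$, $r\ge2$ & reusing & closing\\
\midrule
$h^j/(\delta\sqrt n)\le h^{1+j}$ & $n^{-1/2}h^{r+j-2}\le h^{r+j}$ & $h$ & $h^{r+j-2}$ & $n^{-1/2}h^{r+j}$ & $h^{r+j}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, closing costs at most $1$ and every other move costs at most $h$.

Say that a kernel has \emph{rank at least $R$} in slot $l$ if, for all values of the other variables, it is orthogonal to the polynomials of degree less than $R$ in $u_l\sim\mathcal N(0,1)$. If the rank is positive in some slot, then $\langle H\rangle=0$. The operator $\cR$ preserves rank, because its semigroup is a product over the variables. Operations on the other variables preserve it too. Multiplication by $u_l$ and the derivative $\partial_l$ lower it by at most one, and $\cE$ lowers it by at most two. By (A2), the slot opened by $\mathsf O_{1,j}$ has rank at least $k-1-j$.

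We claim that a move which does not open, reuse or close slot $l$, and which lowers its rank by $R$, costs at most $h^{\lceil R/2\rceil}$.

For openings, and for reusing or closing another slot, \eqref{eq:count} gives $R\le r+j$. This remains true after integration, because in \eqref{eq:ibp} each new factor $u_l$ comes with a new factor $h$. The claim then follows from the table. For $\mathsf A_{1,j}$, equation \eqref{eq:drift} gives $R\le2$.

It remains to treat $\mathsf A_{r,j}$ with $r\ge2$. Each derivative $\partial_l$ outside $\cE$ carries a factor $\delta\omega_{0l}$. In the proof of Lemma \ref{lem:int}, a factor $\omega_{0l}$ disappears in one of two ways. It may be paired with another $\omega_{0l}$. Otherwise it produces a factor $h$ and at most one factor $u_l$. We can therefore group the operations on $u_l$ into units: a factor $\cE$, a pair of derivatives, or one derivative with at most one multiplication. Each unit lowers the rank by at most two and has degree at least two in $(\delta,h)$. Hence $\lceil R/2\rceil\le\lfloor(r+j)/2\rfloor\le r+j-2$, since $r+j\ge3$. This proves the claim.

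Now take a history with $p\ge1$ and $\langle H\rangle\ne0$. Call a slot of $H$ \emph{simple} if it was opened with $r=1$ and never reused. Let $l$ be the most recently opened slot of $H$.

Suppose $l$ is simple. Its rank must fall to zero. By the claim, its opening and the later moves together cost at most
\[
\frac{h^j}{\delta\sqrt n}\,h^{\lceil(k-1-j)/2\rceil}\le\tau .
\]
If $p\ge2$, an earlier opening gives a further factor $h$.

Suppose $l$ is not simple. Then its opening or one of its reuses costs at most $n^{-1/2}$. Unless the history is the single move $\mathsf O_{2,0}$, there is a further factor $h$. It comes from an opening with $r+j\ge3$ or from another move; a closing move requires the opening of another slot. Since $\delta h=\eta\le h^{k/2}$, we have $n^{-1/2}h\le\tau$.

If moreover $p\ge2$, take another slot $l'$ of $H$. If $l'$ is not simple, it contributes $n^{-1/2}\le h^2$, and the size is at most $n^{-1/2}h^2\le\tau h$. If $l'$ is simple, its opening contributes $h$. One more factor $h$ is then present unless the history is exactly $\mathsf O_{1,0}$ followed by $\mathsf O_{2,0}$. That history leaves rank at least $k-3\ge1$ in slot $l'$, so its term vanishes.

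Finally, the single move $\mathsf O_{2,0}$ has $W=1$ and $p=1$. For linear $f$ its kernel is $-\phi^2f/\lambda$, whose average is zero. For quadratic $f$ it is the exceptional term.

\emph{Part (1), $k=3$.} Here $\delta^2\le h\le\delta$ and $\tau=h/(\delta\sqrt n)\ge\delta/\sqrt n$. There are only openings and averaging moves. The move $\mathsf A_{3,0}$ costs $\delta$, and all others cost at most $h$.

A history containing an opening with $r\ge2$ has size at most $\delta/\sqrt n$, unless it is the single move $\mathsf O_{2,0}$. That term vanishes as above. Any other history with $p\ge1$ has size at most $\tau$, unless it consists of one $\mathsf O_{1,0}$ and at most one $\mathsf A_{3,0}$. We show that these terms vanish too.

The move $\mathsf O_{1,0}$ alone gives zero because $\E\sigma'(z)=0$. The operator $D_{3,0}$ is odd in $(\omega_{0a})_{a\ne0}$. By the formula for $H_0$ in Lemma \ref{lem:int}, every term of $\mathsf A_{3,0}$ therefore contains $\partial_s$. If this move comes first, it maps the linear function $f$ to a constant, which $\cR$ annihilates. If it comes second, it acts on a kernel that does not depend on $s$. In both cases the result is zero. $\Box$

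\subsection{Proof of Recovery}
\textit{Proof of Theorem \ref{thm:main}:} Since $1,\alpha,\beta$ are rationally independent, distinct monomials $\delta^ah^jn^{-c}$ have distinct exponents in $d$. A fixed finite combination of them is therefore of the order of its largest monomial with nonzero coefficient. In particular, if $\gamma$ has a nonzero coefficient, the combination is at least $c\gamma$ in absolute value for large $d$. By Lemma \ref{lem:unif}, $|U_p[Q]|\lesssim n^{-p/2}$ for every term and every $v\in\cV$.

\emph{Odd $k$.} We have $|S_s|\ge c\gamma$ and $S_w=0$. Theorem \ref{thm:exp} and Proposition \ref{prop:size}, applied to $f=s$ and to $f=w$ for each basis vector, give
\[
\sqrt d\,\bar\theta\cdot\theta^*=S_s+\tO(\tau)+E_s,\qquad
\sqrt d\,\|(I-\theta^*\theta^{*T})\bar\theta\|\lesssim\tau\sqrt d+\|E_w\|.
\]
The ratio $\tau/\gamma=d^{(k-1)/4}/\sqrt n$ is polynomially small. This proves the claim for $k\ge5$. For $k=3$ we also have $|E_s|/\gamma\lesssim\rho^2$ and $\|E_w\|/\gamma\lesssim\rho^2/\nu=1/(\eta^2\sqrt{nd})$. The last quantity exceeds $\tau\sqrt d/\gamma=d/\sqrt n$, since $\beta>3/4$.

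\emph{Even $k$.} Apply Theorem \ref{thm:exp} to $s^2$, $sw$ and $w^2$. These give the blocks of $M_\eta$ with respect to $\theta^*$ and its orthogonal complement. By polarization over $\cV$, the remainder in \eqref{eq:exp} has entries $\tO(\tau h)$, and hence norm $\tO(\tau\sqrt d)$. The non-exceptional fluctuations for $s^2$ and $sw$ also have norm $\tO(\tau\sqrt d)$.

For $w^2$, Proposition \ref{prop:size}(3) shows that each $U_p[Q]$ is the quadratic form on $(\theta^*)^\perp$ of a symmetric matrix
\[
U_p\Big[Q_0I+\sum_{l,l'}Q_{ll'}\,x_lx_{l'}^T\Big],
\]
where $Q_0$ and $Q_{ll'}$ are polynomials in the static variables that do not involve $v$. If $p=1$, truncation, Bernstein's inequality and a net bound its norm by $\tO(\nu)$. If $p\ge2$, the entrywise bound gives norm $\tO(dn^{-p/2})$. By Proposition \ref{prop:size}(1), every non-exceptional term contributes $\tO(\tau\sqrt d)$ in both cases. Therefore
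\begin{equation}\label{eq:M}
M_\eta=S_{w^2}I+(S_{s^2}-S_{w^2})\,\theta^*\theta^{*T}+\Xi+\tO(\tau\sqrt d),\qquad\|\Xi\|\lesssim\nu.
\end{equation}
The matrix $\Xi$ collects the exceptional terms and does not depend on $\eta$.

By Lemma \ref{lem:escape}, the second phase starts from an admissible point. So \eqref{eq:M} also holds at rate $\eta/2$, with the same list of terms and the same $\Xi$. Subtracting,
\[
M_{\eta/2}-M_\eta=S'I+S\,\theta^*\theta^{*T}+\tO(\tau\sqrt d)
\]
for deterministic $S,S'$. Halving $\eta$ doubles $\gamma$, so $\gamma$ has a nonzero coefficient in $S$, and $|S|\ge c\gamma$. The left side has trace zero, so $|S'|\le|S|/d+\tO(\tau\sqrt d)$. The ratio $\tau\sqrt d/\gamma=d^{k/4}/\sqrt n$ is polynomially small, and the Davis--Kahan theorem gives the first bound. The matrix $M_\eta-I$ also has trace zero. The same argument applies to it with the additional relative error $\nu/\gamma=\eta\,d^{(k+1)/2}/\sqrt n$. $\Box$

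\medskip
\textit{Proof of Corollary \ref{cor:main}:} (1) Take $\alpha$ slightly above $\lceil k/2\rceil$. Then take $\beta>k/4$ sufficiently close to $k/4$, with $1,\alpha,\beta$ rationally independent. The bound of Theorem \ref{thm:main} tends to zero, for $\bar\theta$ if $k$ is odd and for $M_{\eta/2}-M_\eta$ if $k$ is even.

(2) Only odd $k$ remains. Make the same choice with $\alpha$ slightly above $k/2$. Then $\tan\angle(\bar\theta,\theta^*)\le d^{1/4-c}$ for some $c>0$. So one of $\pm\bar\theta/\|\bar\theta\|$ has overlap at least $m_0=d^{-1/4}$ with $\theta^*$.

The rest is the standard online argument \cite{bgj,smooth}, which we include for completeness. From that point, run \eqref{eq:sgd} with a fresh sample at each step, for $N_2=\lceil d^{k/2}\log^2d\rceil$ steps at rate $\eta_2=d^{-(k+2)/4}/\log d$. An increment of $m$ has conditional variance $O(\eta_2^2)$ and conditional mean
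\[
\eta_2\Phi'(m)(1-m^2)+O\big(\eta_2^2d(|m|+\eta_2)\big).
\]
Since $\eta_2^2N_2=O(1/d)$, Doob's inequality shows that the martingale part of $m$ stays below $m_0/4$ in absolute value with probability $1-o(1)$.

Let $Y_t$ be the overlap minus its martingale part, and fix $\epsilon'>0$. By (A2), $\Phi'(m)\ge ka_k\sigma_km^{k-1}$ for $m\ge0$. Also $\eta_2d=m_0^{k-2}/\log d$. Hence $Y_{t+1}-Y_t\ge c(\epsilon')\eta_2Y_t^{k-1}$ whenever $m_0\le Y_t\le1-\epsilon'$, and always $|Y_{t+1}-Y_t|=O(\eta_2)$. So $Y_t$ exceeds $1-\epsilon'$ within $O(1/(\eta_2m_0^{k-2}))=o(N_2)$ steps, and stays above $1-\epsilon'-O(\eta_2)$ afterwards. The final overlap thus tends to one in probability.

Run this from both signs, and keep the output with the smaller loss on $d$ further samples. Its overlap satisfies $\Phi(m)\ge\Phi(1)-o(1)$ with probability $1-o(1)$. By (A2), $\Phi(m)-\Phi(0)\le|m|^k(\Phi(1)-\Phi(0))$, so $|m|\to1$.

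(3) Let $T(y)=\operatorname{sign}\E[\mathsf h_{k^*}(z)\mid y]$, and use $T(y)$ as the label. Its coefficients satisfy $a_j=0$ for $1\le j<k^*$ and $a_{k^*}>0$. Let $F(u)=\E[T(y)\mid z=u]$, and put $\sigma(u)=\E F(\frac12u+\frac{\sqrt3}2g)$ with $g$ standard normal. Since $F$ is bounded, every derivative of $\sigma$ is bounded. Moreover $\sigma_j=2^{-j}a_j$. So (A1) and (A2) hold with $k=k^*$, and part (2) applies. $\Box$

\end{document}
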